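# Center-Surround Cells In Linsker's Network On A Fine Grid: The Critical Exponents 1/5 And 13/12

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng, Pan and Roychowdhury gave an exact test for the attractors of Linsker's Hebbian network. On a grid of 253 sites they found numerically that an ON-center cell has one critical value of the first arbor range $r_{\mathcal B}$, or none if its core is large. We determine what happens on fine grids. We take Gaussian synaptic densities on the square grid and an arbor of radius $L\to\infty$. The core is an exact digital disc of radius proportional to $L$, and the second density is flat or has range proportional to $L$.

Every such cell is unstable at $r_{\mathcal B}=L^{1/3}$, whatever the Hebbian constants. For a typical core radius, stability is first lost at order $L^{1/5}(\log L)^{1/10}$. If the limiting average synaptic strength is positive, stability returns for good at a last critical value, whose order is $L^{13/12}(\log L)^{-1/12}$ for typical $L$. At any given range well between the two scales, including ranges proportional to $L$, the fraction of core radii that give an attractor tends to zero. We also show that the constant $1/2$ in the sufficient condition of Feng et al. cannot be lowered below $1/9$, and that $1/9$ is the exact constant for these cells when the second density is flat.

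**Key Words:** Hebbian learning, Linsker's model, Center-surround receptive field, Synaptic density function, Critical value, Re-entrant stability, Lattice points, Sums of two squares.

## 1 Introduction

Linsker [10] showed by simulation that center-surround receptive fields develop in a layered network driven by noise. Feng, Pan and Roychowdhury [4] showed that the ranges of the synaptic density functions (SDFs) alone decide whether a given pattern is an attractor for some choice of the Hebbian constants. They proved theorems for very short and for infinite range, and computed *critical values* between these extremes on a small grid.

The purpose of this paper is to find the order of these critical values on large grids for their principal example, the ON-center cell.

### 1.1 Formulation Of The Model

Layers $\mathcal A$ and $\mathcal B$ are copies of $\mathbb Z^2\subset\mathbb C$. The connections between them are all excitatory, with normalized SDF $r^{\mathcal{AB}}(x,l)\propto\exp(-|x-l|^2/\sigma^2)$, where $\sigma=r_{\mathcal B}$. The covariance in layer $\mathcal B$ is
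$$\sum_l r^{\mathcal{AB}}(x,l)\,r^{\mathcal{AB}}(y,l)=\kappa\,Q(x-y),\qquad \kappa=\sum_l r^{\mathcal{AB}}(0,l)^2 ,$$
so that $Q(0)=1$.

A $\mathcal C$-cell receives input from the sites $|y|\le L$. Its normalized SDF $r^{\mathcal{BC}}$ is proportional to
$$r(y)=\exp(-\gamma|y|^2/L^2).$$
Here $\gamma=(L/r_{\mathcal C})^2\ge0$ is fixed, and $\gamma=0$ is the flat density. The weights evolve by
$$\omega_{\tau+1}(x)=f\Big(\omega_\tau(x)+k_1+\sum_{|y|\le L}[\kappa Q(x-y)+k_2]\,r^{\mathcal{BC}}(y)\,\omega_\tau(y)\Big),$$
where $f$ clips its argument to $[-1,1]$.

The ON-center cell $ON(R,L)$ has $\omega=1$ on the *core* $D=\{y\in\mathbb Z^2:|y|\le R\}$ and $\omega=-1$ on the *surround* $R<|y|\le L$. Its *field* and *margin* are
$$h(x)=\sum_{|y|\le L}Q(x-y)\,r(y)\,\omega(y),\qquad \mu=\min_{\rm core}h-\max_{\rm surround}h .$$
The margin is a positive multiple of the band width $d_2-d_1$ in [4, Theorem 3].

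- If $\mu>0$, the cell is an attractor for all $(k_1,k_2)$ in a band, and we call it *stable*.
- If $\mu<0$, it is not even a fixed point for any $(k_1,k_2)$, and we call it *unstable*.

The OFF-center cell $-\omega$ has the same band width, so the results transfer to it.

Throughout, $0<a<b<1$ are fixed, $R\in[aL,bL]$, and $L$ is large. Unless stated otherwise, $\mathbb P$ refers to $R$ uniform on this interval, and $c,C$ are positive constants depending on $a,b,\gamma$. We write $\{t\}$ for the fractional part and $u\wedge v=u_1v_2-u_2v_1$. A lattice vector is *primitive* if its coordinates are coprime.

### 1.2 Earlier Work On Critical Values

Theorem 4 of [4] states that every pattern is stable if $r^{\mathcal{BC}}$ is flat and $\kappa>1/2$. Theorem 5 of [4] states that no structured pattern is stable if $r^{\mathcal{AB}}$ is flat. For $L=9$, Appendix B of [4] finds one critical value for small cores and none for large cores. The linear analysis of MacKay and Miller [11] describes growth before saturation and does not decide the sign of $\mu$. We know of no earlier asymptotic result on these critical values.

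A related question is the pinning of interfaces under threshold rules on a lattice [5, 12]. Recent numerical and heuristic studies of majority rules report crossover radii roughly quadratic in the interaction range [1, 8]. Levy [8] also observes that much larger digital discs still erode. Those rules have a fixed threshold, whereas instability here must hold for every threshold.

Several of our tools come from number theory. Balog and Bárány [2] studied the convex hull of a digital disc through its primitive directions. The site used in Lemma 3 comes from the classical Bambah–Chowla argument for gaps between sums of two squares. Lemmas 6 and 7 adapt the Hardy–Voronoi expansion and the limit-law method of Heath-Brown [6] and Bleher [3]. The angles in Lemma 9 are those of Volder's CORDIC algorithm [15]. The theorems that we quote are stated in Appendix A as (A1)–(A7).

### 1.3 Summary Of Results

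Put $S(R)=\sum_{|y|\le R}\operatorname{Re}\,(y/L)^4$ and
$$\sigma_-=L^{1/5}(\log L)^{1/10},\qquad \sigma_+=L\left(\frac{L+S(L)^2}{\log L}\right)^{1/12}.$$
For typical $L$, the scale $\sigma_+$ has order $L^{13/12}(\log L)^{-1/12}$ (Remark 2). Define $\beta\in(0,1)$ by
$$2\int_0^\beta e^{-\gamma t^2}t\,dt=\int_0^1e^{-\gamma t^2}t\,dt .$$
The limiting average synaptic strength is positive exactly when $R/L>\beta$.

| Range $\sigma$ | The cell $ON(R,L)$ | Theorem |
|---|---|---|
| fixed, $\kappa>1/9$, $\gamma=0$ | stable for every $R$ | 1(a) |
| fixed, $\kappa<1/9$ | unstable for every integer $R$ | 1(b) |
| $\sigma=L^{1/3}$ | unstable for every $R$ | 1(c) |
| $\sigma/\sigma_-\to0$ | stable for most $R$ | 2 |
| $\sigma/\sigma_-\to\infty$, $\sigma/\sigma_+\to0$ | unstable for most $R$ | 3 |
| $\sigma/\sigma_+\to\infty$ | stable for most $R$ if $a>\beta$; unstable if $b<\beta$ | 4 |

*Table 1: The regimes for $R\in[aL,bL]$ as $L\to\infty$. "Most" means a fraction tending to 1.*

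The paper is arranged as follows.

1. Section 2 relates the field at the rim of the core to short lattice chords.
2. Section 3 proves Theorems 1 and 2. Up to order $\sigma^2$ there are about $\sigma^2/\sqrt{\log\sigma}$ squared lengths of lattice vectors, and each produces a harmful chord with probability $O(\sigma^3/L)$. This is the source of $\sigma_-$.
3. Section 4 estimates the lattice sums that govern longer ranges.
4. Section 5 proves Theorems 3 and 4. At $\sigma_+$, the fourfold anisotropy of the field matches the radial drop of the field between consecutive circles that contain lattice points.

## 2 General Lemmas About The Field At The Rim

Let $q(v)=\exp(-|v|^2/2\sigma^2)$.

**Lemma 1** *We have $Q(v)=Q_1(v_1)Q_1(v_2)$, where $Q_1$ is even, $0<Q_1\le Q_1(0)=1$ and $\sum_{k\in\mathbb Z}Q_1(k)=\kappa^{-1/2}$. Moreover $(1-Ce^{-\sigma^2})\,q\le Q\le q$.*

**Proof:** The SDF is a product of two one-dimensional densities. The one-dimensional covariance has sum 1 and equals $\kappa^{1/2}$ at 0. Completing the square and applying Poisson summation shows that its value at $k$ is proportional to
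$$e^{-k^2/2\sigma^2}\sum_{j\in\mathbb Z}(-1)^{jk}e^{-\pi^2\sigma^2j^2/2}.$$
The bounds follow. □

**Definition 1** The *defect* $\Delta(z)$ of a site $z$ is the sum of $Q(v)$ over all lattice vectors $v\ne0$ such that neither $z+v$ nor $z-v$ lies in $D$.

**Lemma 2** *Up to an additive error $O(\sigma^3/L)$:*

*(a) $h(z)\ge r(z)(1-\Delta(z))$ for $z\in D$, with equality at the vertices of the convex hull of $D$;*

*(b) $h(z)=-r(z)(1+\Delta(z))$ for $R<|z|\le(1+b)L/2$;*

*(c) $h(z)\le-r(z)$ on the whole surround.*

**Proof:** Extend $\omega$ by $-1$ outside the arbor. We have $|r(z+v)-r(z)|\le C|v|/L$ and $\sum_vQ(v)|v|\le C\sigma^3$. In particular, the vectors with $|v|\ge cL$ have total weight $O(\sigma^3/L)$. So for $|z|\le(1+b)L/2$,
$$h(z)=r(z)\Big(\omega(z)+\sum_{v\ne0}Q(v)\frac{\omega(z+v)+\omega(z-v)}2\Big)+O(\sigma^3/L).$$
The negative terms of the sum add up to $-\Delta(z)$. A positive term makes $z$ the midpoint of two distinct points of $D$. This is impossible if $z\notin D$ or if $z$ is a vertex. Thus (a) and (b) hold, and so does (c) for these $z$.

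For the remaining surround sites, the core contributes $O(\sigma^3/L)$ and the surround contributes at most $-r(z)$. □

Write $R=m+\alpha$ with $m=\lfloor R\rfloor$. For $k=1,2$, the row at height $m-k$ meets the disc in a chord of half-length
$$\ell_k=\sqrt{2R(\alpha+k)-(\alpha+k)^2}.$$
We call $(\lfloor\ell_k\rfloor,m-k)$ and $(\lfloor\ell_k\rfloor+1,m-k)$ the *end sites* of row $k$. The first lies in the core and the second in the surround. Both satisfy $|z|^2=R^2+O(\sqrt L)$.

**Lemma 3** *The surround end site $y$ of row 1 has $\Delta(y)\le C\sigma^3/L$.*

**Proof:** Both $\ell_1$ and $\ell_2-\ell_1$ have order $\sqrt L$. So if $|v|\le c\sqrt L$, then $y+v\in D$ whenever $v_2<0$, or $v_2=0>v_1$. Hence every $v$ counted in $\Delta(y)$ has $|v|>c\sqrt L$.

Such a vector also satisfies $2|y\cdot v|<|v|^2+|y|^2-R^2$. Since $y_1=O(\sqrt L)$ and $y_2\ge cL$, this gives $|v_2|\le C|v|^2/L$. So for every $t>0$, at most $Ct^3/L$ of the counted vectors have length at most $t$. Partial summation against $q$ finishes the proof. □

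**Lemma 4** *Uniformly for $\sigma\le L^{2/9}$ and $x\in D$, either $\Delta(x)=o(1)$, or there are a primitive $u$ and an integer $k_*\ge1$ with $x\pm k_*u\notin D$ and*
$$\Delta(x)\le2\sum_{k\ge k_*}Q(ku)+o(1).$$

**Proof:** Vectors longer than $L^{1/4}$ contribute $o(1)$. If $x\in D$ and $x\pm v\notin D$, then
$$|x\cdot v|<|v|^2/2,\qquad |x|^2>R^2-|v|^2.\tag{1}$$
If two such vectors $v,v'$ of length at most $L^{1/4}$ were not parallel, we would have
$$|x|\le|x|\,|v\wedge v'|\le|x\cdot v||v'|+|x\cdot v'||v|<L^{3/4}.$$
This contradicts the second inequality in (1). So all these vectors are multiples of one primitive vector. □

**Lemma 5** *There is a constant $\varepsilon\in(0,1)$ with the following property. Let $\sigma\ge L^{1/5}$ and*
$$V=\varepsilon\min(\sigma,L/\sigma^2),\qquad \eta=\sigma^2V/(4L).\tag{2}$$
*If some primitive $u$ satisfies $V/2\le|u|\le V$ and $\{R|u|\}\in[\eta/2,\eta]$, then $ON(R,L)$ is unstable.*

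**Proof:** The lattice is covered by the lines $z\wedge u=j$ with $j\in\mathbb Z$. Line $j$ lies at distance $|j|/|u|$ from the origin, and its sites are $|u|$ apart. The last line that meets the disc has $j=\lfloor R|u|\rfloor$. The half-length $\ell$ of its chord satisfies
$$\ell^2=\Big(R+\frac j{|u|}\Big)\frac{\{R|u|\}}{|u|}\in[a\sigma^2/8,\ \sigma^2].$$

For small $\varepsilon$ the chord contains a site. Its last site $x$ is a vertex of the convex hull of $D$, and $x\pm ku\notin D$ whenever $k|u|>2\sigma$. The values of $k$ with $2\sigma<k|u|\le4\sigma$ give $\Delta(x)\ge c\sigma/V$. With $y$ as in Lemma 3, Lemma 2 yields
$$\mu\le h(x)-h(y)\le2+C\sigma^3/L-c\sigma/V ,$$
where $c$ and $C$ do not depend on $\varepsilon$. Since $\sigma/V=\varepsilon^{-1}\max(1,\sigma^3/L)$, this is negative for small $\varepsilon$. □

## 3 Critical Values At Short Range

### 3.1 Results For Every Core Radius

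**Theorem 1** *Each of the following holds for all sufficiently large $L$.*

*(a) If $\gamma=0$ and $\sigma$ is fixed with $\kappa>1/9$, then $ON(R,L)$ is stable for every $R\in[aL,bL]$.*

*(b) If $\sigma$ is fixed with $\kappa<1/9$, then $ON(R,L)$ is unstable for every integer $R\in[aL,bL]$.*

*(c) If $\sigma=L^{1/3}$, then $ON(R,L)$ is unstable for every $R\in[aL,bL]$.*

**Proof:** (a) A primitive vector $u$ has a nonzero coordinate, so Lemma 1 gives
$$\sum_{k\ne0}Q(ku)\le\sum_{k\ne0}Q_1(k)=\kappa^{-1/2}-1.$$
By Lemmas 2 and 4, $\mu\ge3-\kappa^{-1/2}-o(1)>0$.

(b) The vertex $x=(0,R)$ is the only core site in its row. Hence $\Delta(x)\ge\kappa^{-1/2}-1$. By Lemmas 2 and 3, $\mu\le r(x)(3-\kappa^{-1/2})+o(1)<0$.

(c) In (2) we now have $V=\varepsilon L^{1/3}$ and $\eta=\varepsilon/4$. Consider the primitive vectors $u=(1,j)$ with $V/2\le j\le V-1$. On this interval, the third derivative of $R\sqrt{1+j^2}$ has absolute value of order $L^{-1/3}$. By (A3), for each fixed integer $k\ne0$,
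$$\sum_j\exp\big(2\pi ikR\sqrt{1+j^2}\big)=O\big(VL^{-1/18}+V^{1/2}L^{1/18}\big)=o(V),$$
uniformly in $R$. By Weyl's criterion, some $\{R|u|\}$ lies in the fixed interval $[\eta/2,\eta]$. Lemma 5 applies. □

**Remark 1** The value $\kappa=1/9$ corresponds to $r_{\mathcal B}\approx1.2$ grid spacings. By (b), the constant $1/2$ in [4, Theorem 4] cannot be replaced by a number below $1/9$. By (a), $1/9$ is exact for the ON-center cells considered here. By (c), the finding in [4] that large cores have no critical value does not extend to fine grids. □

### 3.2 Stability Below The First Critical Value

Integer radii are exceptional. A typical cell survives to much longer ranges.

**Theorem 2** *For fixed $t\in(0,1]$ and all sufficiently large $L$,*
$$\mathbb P\big(ON(R,L)\text{ is stable for every }\sigma\le t\sigma_-\big)\ge1-Ct^5 .$$

**Proof:** Let $\sigma\le\sigma_0=t\sigma_-$. If $\Delta\le1/2$ on $D$, then Lemma 2 makes $h$ positive on the core and negative on the surround, so the cell is stable.

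Otherwise take $x\in D$ with $\Delta(x)>1/2$, take $u$ and $k_*$ from Lemma 4, and put $n=|u|^2$. Then $\sum_{k\ge k_*}q(ku)\ge1/5$, so
$$k_*^2\le5\sum_{k\ge1}k^2e^{-k^2n/2\sigma^2}\le C\sigma^3n^{-3/2}.$$
In particular $n\le C\sigma_0^2$.

The integer $j=|x\wedge u|$ satisfies $j^2=n|x|^2-(x\cdot u)^2$. By (1) with $v=k_*u$, we have $0\le nR^2-j^2\le2k_*^2n^2$. Therefore
$$0\le R\sqrt n-j\le2k_*^2n^{3/2}/R\le C\sigma_0^3/L .$$

So a failure at any $\sigma\le\sigma_0$ forces $\{R\sqrt n\}\le C\sigma_0^3/L$ for some sum of two squares $n\le C\sigma_0^2$. For each $n$ this has probability $O(\sigma_0^3/L)$. By (A1), the total probability is at most $C\sigma_0^5/(L\sqrt{\log L})=Ct^5$. □

## 4 Lattice Sums At Long Range

From now on $\sigma\ge L^{1/5}$. By Lemma 1, replacing $Q$ by $q$ changes $h$ by $O(L^2e^{-\sigma^2})$. This is smaller than every negative power of $\sigma$ and is absorbed in the error terms below. We make the replacement and regard $h$ as a smooth function on $\mathbb R^2$.

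### 4.1 Weighted Lattice Point Errors

**Definition 2** Let $\sqrt L\le s\le L$. A real function $G$ is a *weight of width $s$* if, for some point $p$,
$$|\nabla^jG(y)|\le Cs^{-j}e^{-|y-p|/s}\qquad(0\le j\le4,\ |y|\le2L).$$
We put
$$\mathcal E(G,R)=\sum_{|y|\le R}G(y)-\int_{|y|\le R}G(y)\,dy,\qquad A_n(R)=n^{-3/4}\sum_{\xi\in\mathbb Z^2,\ |\xi|^2=n}G(R\xi/|\xi|).$$

Let $\nu(n)$ be the number of lattice points with $|\xi|^2=n$. It is at most four times the number of divisors of $n$, so $\nu(n)\le n^{o(1)}$. Fix a smooth radial probability density $\varphi$ supported in the unit disc. Let $\varphi_n$ be the value of its Fourier transform at radius $\sqrt n/L^2$.

**Lemma 6** *Let $G$ be a weight of width $s$ and let $aL\le R\le L$. Then $|\mathcal E(G,R)|\le Cs$, and*
$$\mathcal E(G,R)=\frac{\sqrt R}\pi\sum_{n\ge1}\varphi_nA_n(R)\cos\Big(2\pi R\sqrt n-\frac{3\pi}4\Big)+O\big(L^{3/2}s^{-2}+L^{1/10}\big).\tag{3}$$

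**Proof:** Compare each term of the lattice sum with the integral over its unit cell. The interior cells contribute $O(s)$ by the gradient bound. The cells that meet the circle also contribute $O(s)$, because $O(t)$ of them lie within distance $t\ge1$ of $p$. This proves the first bound.

For (3), convolve $G\mathbf 1_{|y|\le R}$ with $\varphi$ rescaled to radius $L^{-2}$. The sites within $L^{-2}$ of the circle all have the same norm, so there are at most $L^{o(1)}$ of them. The other sites change the lattice sum by $O(1)$ in total. Poisson summation gives
$$\mathcal E(G,R)=\sum_{\xi\ne0}\varphi_{|\xi|^2}I(\xi)+O(L^{1/10}),\qquad I(\xi)=\int_{|y|\le R}G(y)e^{2\pi i\xi\cdot y}dy .$$

Put $\hat\xi=\xi/|\xi|$, $\Lambda=2\pi R|\xi|$ and $\psi(\theta)=G(R\hat\xi e^{i\theta})\cos\theta$. The integral of $|\nabla G|$ over the circle and the integral of $|\nabla^2G|$ over the disc are both $O(1)$. So two integrations by parts in the direction $\hat\xi$ give
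$$I(\xi)=\frac R{2\pi i|\xi|}\int_0^{2\pi}\psi(\theta)e^{i\Lambda\cos\theta}d\theta+O(|\xi|^{-2}).$$

With $K=L/s$ we have $\|\psi^{(j)}\|_1\le CK^{j-1}$ for $j\le4$. Hence the Fourier coefficients satisfy $|\hat\psi(k)|\le CK^{-1}(1+|k|/K)^{-4}$, and $\sum_k(1+k^2)|\hat\psi(k)|\le CK^2$. Now use
$$\int_0^{2\pi}e^{ik\theta+i\Lambda\cos\theta}d\theta=2\pi i^{|k|}J_{|k|}(\Lambda)$$
and apply (A4) term by term. The result is
$$I(\xi)=\frac{\sqrt R}{2\pi|\xi|^{3/2}}\Big(G(R\hat\xi)e^{i(\Lambda-3\pi/4)}+G(-R\hat\xi)e^{-i(\Lambda-3\pi/4)}\Big)+O\Big(\frac{L^{3/2}}{s^2|\xi|^{5/2}}+\frac1{|\xi|^2}\Big).$$
Summing over $\xi$ proves (3), since $\sum_{\xi\neq0}|\varphi_{|\xi|^2}|\,|\xi|^{-2}=O(\log L)$. □

A *window* is an interval $[T,T+W]\subset[aL,L]$ with $L^{1/10}\le W\le2L^{1/10}$. Let $\mathbf e=(0,1)$ and $\mathbf e'=(1,1)/\sqrt2$.

**Lemma 7** *Let $R$ be uniform on a window. Let $G$ be a weight, or a difference of two weights, of width $s$, where $s/\sqrt L\to\infty$.*

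*(a) We have $\mathbb E\,\mathcal E(G,R)^2\le CL$.*

*(b) Suppose that $G(T\hat\xi)\to g(\hat\xi)$ for each lattice vector $\xi\neq0$, where $g$ is a nonzero multiple of either $\mathbf 1_{\{\mathbf e\}}-\mathbf 1_{\{\mathbf e'\}}$ or $\cos(4\arg\xi)$. Then for any real numbers $z_L$ and any $\delta_L\to0$,*
$$\mathbb P\big(|\mathcal E(G,R)-z_L|\le\delta_L\sqrt L\big)\to0 .$$

**Proof:** If $|c_n|\le C\nu(n)n^{-3/4}$, then (A5) gives, for $X\ge1$,
$$\mathbb E\Big|\sum_{n\ge X}\varphi_nc_ne^{2\pi iR\sqrt n}\Big|^2\le C\sum_{n\ge X}\frac{\varphi_n^2\,\nu(n)^2}{n^{3/2}}\Big(1+\frac{\sqrt n}W\Big)\le CX^{-1/3}+o(1).\tag{4}$$
Apply this with $c_n=sA_n'(t)$ and integrate over $t$ in the window. By Minkowski's inequality, replacing $A_n(R)$ by $A_n(T)$ changes the series in (3) by $O(W/s)=o(1)$ in $L^2(\mathbb P)$. Part (a) now follows from (4) with $c_n=A_n(T)$.

For (b), let $\bar A_n=\lim A_n(T)$. The square roots of the squarefree integers are linearly independent over $\mathbb Q$, and $W\to\infty$. So any finite set of the phases $\{R\sqrt n\}$, with $n$ squarefree, converges in law to independent uniform variables $\vartheta_n$. By (4), $\pi T^{-1/2}\mathcal E(G,R)$ converges in law to
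$$Y=\sum_{n\text{ squarefree}}Y_n,\qquad Y_n=\sum_{k\ge1}\bar A_{nk^2}\cos(2\pi k\vartheta_n-3\pi/4).$$
The $Y_n$ are independent and centered, with summable variances. It suffices to show that $Y$ has no atoms, since the distribution functions then converge uniformly to a continuous limit.

For the first choice of $g$, the variable $Y_1$ is a nonzero multiple of $\operatorname{Re}\big(e^{-3\pi i/4}\operatorname{Li}_{3/2}(e^{2\pi i\vartheta_1})\big)$. This function of $\vartheta_1$ is analytic and nonconstant on $(0,1)$. So $Y_1$ has no atoms, and neither has $Y$.

For the second choice, (A6) gives infinitely many primes $p$ with $|\bar A_p|\ge cp^{-3/4}$. For these primes, $\operatorname{Var}Y_p\ge cp^{-3/2}$, while
$$|Y_p|\le C\sum_k\nu(pk^2)(pk^2)^{-3/4}\le Cp^{-3/4}.$$
An atom of mass $1-\delta$ would force $\operatorname{Var}Y_p\le4\delta\|Y_p\|_\infty^2$. So every atom of these $Y_p$ has mass at most $1-c$, and (A7) applies. □

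**Remark 2** Apply Lemma 7(a) with $X$ in place of $L$ to the weight $\operatorname{Re}\,(y/X)^4$, whose integral over centered discs is zero. It shows that $S(L)^2$ has mean $O(X)$ over $L\in[X/2,X]$. Hence, outside a fraction $O(K^{-2})$ of these $L$,
$$1\le\frac{\sigma_+}{L^{13/12}(\log L)^{-1/12}}\le(1+K^2)^{1/12}.$$
The lower bound holds for every $L$, as does the bound $|S(L)|\le CL$ from Lemma 6. □

### 4.2 Angular Harmonics Of The Field

Put $\lambda=L^2/\sigma^2$ and $\Sigma=\sqrt{L+S(L)^2}$. The definition of $\sigma_+$ is equivalent to
$$\lambda^3\Sigma=(\sigma_+/\sigma)^6\sqrt{\log L}.\tag{5}$$

**Lemma 8** *Suppose that $\lambda$ is bounded, and let constants depend on the bound. For $0\le\rho\le L$,*
$$h(\rho e^{i\theta})=h_0(\rho)+2\sum_{k=4,8,\dots}h_k(\rho)\cos k\theta,$$
*where*
$$|h_k(\rho)|\le L(C\lambda)^k/k!\qquad(k\ge4),\tag{6}$$
$$h_4(\rho)=\tfrac1{384}(\lambda\rho/L)^4\Big[2w(R^2/L^2)S(R)-w(1)S(L)+O(L^{1/10})\Big],\tag{7}$$
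$$\frac{dh_0}{d(\rho^2)}=-\frac\lambda2\Big(L^{-2}\sum_{|y|\le L}\omega(y)r(y)+O(\lambda)\Big).\tag{8}$$
*The function $w(t)$ depends also on $\rho/L$ and $\lambda$. It satisfies $c\le w\le C$ and has bounded derivatives in $t\in[0,1]$ and in $\rho/L$.*

**Proof:** Write $q(x-y)=e^{-(|x|^2+|y|^2)/2\sigma^2}e^{x\cdot y/\sigma^2}$ and expand the last factor in its angular Fourier series. The symmetries of the grid leave only cosines whose order is divisible by 4, with
$$h_k(\rho)=\frac1{k!}\Big(\frac{\lambda\rho}{2L}\Big)^k\sum_{|y|\le L}\omega(y)\,w_k(|y|^2/L^2)\operatorname{Re}\,(y/L)^k,$$
$$w_k(t)=e^{-\gamma t-\lambda(t+\rho^2/L^2)/2}\sum_{j\ge0}\frac{k!}{j!\,(j+k)!}\Big(\frac{\lambda^2\rho^2t}{4L^2}\Big)^j .$$
On $0\le t\le4$, the functions $w_k$ are bounded above and below, and their first four derivatives are bounded, uniformly in $k$.

For $k\ge4$, the function $w_k(|y|^2/L^2)\operatorname{Re}\,(y/L)^k$ is therefore $C^k$ times a weight of width $L$. Its integral over centered discs vanishes, so the first bound of Lemma 6 gives (6).

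Let $w=w_4$. The weight $[w(|y|^2/L^2)-w(R^2/L^2)]\operatorname{Re}\,(y/L)^4$ vanishes on the circle $|y|=R$. By (3), its sum over $D$ is $O(L^{1/10})$. The same holds with $L$ in place of $R$, and (7) follows.

Differentiating $w_0$ in $\rho^2$ gives (8). □

**Lemma 9** *Let $M=\prod_{j=0}^J(4^j+1)$, and let $n>0$ be a sum of two squares. Then every angle is within $2^{-J}$ of the argument of a site on the circle $|z|^2=Mn$.*

**Proof:** Write $n=|z_0|^2$ with $z_0\in\mathbb Z[i]$. The circle contains the sites $i^kz_0\prod_{j=0}^J(2^j\pm i)$, for all choices of signs. Their arguments are $\arg z_0+k\pi/2+\sum_j\pm\alpha_j$, where $\alpha_j=\arctan2^{-j}$.

Choose $k$ so that the remaining error is at most $2\alpha_0$, and then choose the signs greedily. Step $j$ reduces an error of at most $2\alpha_j$ to one of at most $\alpha_j\le2\alpha_{j+1}$. The final error is at most $\alpha_J\le2^{-J}$. □

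## 5 The Loss And The Return Of Stability

### 5.1 Instability Between The Two Scales

**Theorem 3** *Let $L\to\infty$, and let $\sigma=\sigma(L)$ satisfy $\sigma/\sigma_-\to\infty$ and $\sigma/\sigma_+\to0$. Then*
$$\mathbb P\big(ON(R,L)\text{ is unstable}\big)\to1 .$$

**Proof:** By passing to subsequences, we may assume that one of four cases holds.

*Case 1: $\sigma=o(\sqrt L)$.* We find a short chord by the second moment method. Take $V$ and $\eta$ from (2), so that $V\to\infty$.

Let $\mathcal N$ be the set of squarefree sums of two squares in $(V^2/4,V^2]$. Every representation of such a number is primitive. If $p^2$ divides a sum of two squares, the quotient is again a sum of two squares. Since $\sum_pp^{-2}<1/2$, (A1) gives
$$|\mathcal N|\ge cV^2/\sqrt{\log V}.$$
(The primes $p>\sqrt V$ remove only $O(V^{3/2})$ integers.)

Fix a smooth $\chi_0\ge0$ with integral 1 and support in $[1/2,1]$. Let $\chi$ be the 1-periodization of $\chi_0(t/\eta)$. Then $\hat\chi(0)=\eta$ and $|\hat\chi(j)|\le C\eta(1+\eta|j|)^{-3}$. Put
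$$Z=\sum_{n\in\mathcal N}\chi(R\sqrt n).$$
By Lemma 5, the cell is unstable if $Z>0$. Since $|\mathbb Ee^{2\pi i\theta R}|\le C/(L|\theta|)$, each summand has mean $\eta+O(1/L)$ and variance $O(\eta)$.

For distinct $n,n'\in\mathcal N$, expand $\chi(R\sqrt n)\chi(R\sqrt{n'})$ in the frequencies $\theta=j\sqrt n+j'\sqrt{n'}$. The frequencies with $|\theta|\ge1$ contribute $O(1/L)$ to the mean.

If $(j,j')\ne(0,0)$ and $|\theta|<1$, then $j\ne0$, and each $j$ allows at most two values of $j'$. Moreover $j^2n-j'^2n'$ is a nonzero integer, so $|\theta|\ge1/(3|j|V)$. These frequencies contribute at most
$$C\sum_j|\hat\chi(j)|\,\eta\,|j|V/L\le CV/L .$$

All covariances are therefore $O(V/L)$. Chebyshev's inequality gives
$$\mathbb P(Z=0)\le\frac C{|\mathcal N|\eta}+\frac{CV}{L\eta^2}\le\frac{CL\sqrt{\log V}}{\sigma^2V^3}.$$
This is at most $C(\sigma_-/\sigma)^5$ if $\sigma\le L^{1/3}$, and at most $CV^{-2}\sqrt{\log V}$ otherwise. Both bounds tend to 0.

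*Case 2: $\sigma/\sqrt L$ has a positive finite limit.* We compare the ends of two adjacent rows. Take any sequence of integers $m\in[aL-1,bL]$, and pass to a subsequence with $\sigma/\sqrt m\to s\in(0,\infty)$. By bounded convergence, it suffices to show that for almost every fixed $\alpha\in(0,1)$, the radius $R=m+\alpha$ is eventually unstable.

Let $z$ be an end site of row 1 and $z'$ an end site of row 2. We have
$$|r(z+v)-r(z'+v)|\le CL^{-3/2}(1+|v|),$$
and vectors longer than $L^{3/5}$ are negligible. Hence
$$h(z)-h(z')=\sum_{|v|\le L^{3/5}}q(v)\,r(z+v)\,[\omega(z+v)-\omega(z'+v)]+O(1).$$

Seen from an end site of row $k$, the highest core site in the column $v_1=\lfloor t\sqrt m\rfloor$ has relative height $O(1+t^2)$. For almost every $t$, this height converges to $\lfloor\alpha+k-(t+\sqrt{2(\alpha+k)})^2/2\rfloor$. By dominated convergence,
$$\frac{h(z)-h(z')}{2r(z)\sqrt m}\to\Phi_1(\alpha)-\Phi_2(\alpha),$$
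where
$$\begin{aligned}\Phi_k(\alpha)&=\int e^{-t^2/2s^2}\Big\lfloor\alpha+k-\tfrac12\big(t+\sqrt{2(\alpha+k)}\big)^2\Big\rfloor dt\\&=ks\sqrt{2\pi}-\sum_{j\ge0}\int_{|t|>\sqrt{2(\alpha+j)}}e^{-(t-\sqrt{2(\alpha+k)})^2/2s^2}dt .\end{aligned}$$
Each row has one end site in the core and one in the surround. So a nonzero limit of either sign makes the cell unstable.

The terms with $j\ge1$ are holomorphic in a complex neighborhood of $[0,1]$, where they decay exponentially in $j$. The term $j=0$ is analytic on $(0,1)$, and it shows that
$$\Phi_1(\alpha)-\Phi_2(\alpha)=\text{const}+2\sqrt{2\alpha}\,\big(e^{-1/s^2}-e^{-2/s^2}\big)+O(\alpha)\qquad(\alpha\downarrow0).$$
Thus $\Phi_1-\Phi_2$ is analytic and nonconstant on $(0,1)$, and it has at most countably many zeros.

*Case 3: $\sigma/\sqrt L\to\infty$ and $\sigma=o(L)$.* We compare an axis with a diagonal. Partition $[aL,bL]$ into windows. It suffices to treat any sequence of windows along which $T/L$ converges.

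Let $G_x(y)=q(x-y)r(y)$, which is a weight of width $\sigma$. Write $h=\bar h+\tilde h$, where $\bar h$ is defined by integrals in place of sums and
$$\tilde h(x)=2\mathcal E(G_x,R)-\mathcal E(G_x,L).$$
The function $\bar h$ is radial, with $|\nabla\bar h|\le C\sigma$. Lemma 6, applied to the $x$-derivatives of $G_x$, gives $|\nabla\tilde h|\le C$ and $|\nabla^2\tilde h|\le C/\sigma$.

An end site $z$ of row 1 has $|z|=R+O(L^{-1/2})$. Its coordinate along $\mathbf e$ is $T+O(W)$, and its transverse coordinate is $O(\sqrt L)$. By reflection symmetry, the transverse derivative of $\tilde h$ vanishes on the axis. Therefore
$$h(z)=\bar h(R\mathbf e)+\tilde h(T\mathbf e)+O\big(\sigma/\sqrt L+W+L/\sigma\big),$$
and the error is $o(\sqrt L)$.

The same argument applies, with $\mathbf e'$ in place of $\mathbf e$, to the last core site and the next site on the line $z_1+z_2=\lfloor\sqrt2R\rfloor-1$. Each direction supplies a core site and a surround site. So $\mu\ge0$ implies
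$$\tilde h(T\mathbf e)-\tilde h(T\mathbf e')=2\mathcal E(G,R)-\mathcal E(G,L)=o(\sqrt L),\qquad G=G_{T\mathbf e}-G_{T\mathbf e'} .$$
The term $\mathcal E(G,L)$ does not depend on $R$. Since $\sigma=o(L)$, the values $G(T\hat\xi)$ tend to a positive multiple of $\mathbf 1_{\{\mathbf e\}}-\mathbf 1_{\{\mathbf e'\}}$. By Lemma 7(b), this event has probability $o(1)$.

*Case 4: $\lambda$ is bounded.* We first claim that for every $\delta_L\to0$,
$$\mathbb P\big(|h_4(R)|\le\delta_L\lambda^4\Sigma\big)\to0.\tag{9}$$
If $|S(L)|/\sqrt L\to\infty$, this follows from (7) and Lemma 7(a). Otherwise we may assume $S(L)=O(\sqrt L)$. By (7), the event then implies
$$S(R)=\frac{w(1)}{2w(R^2/L^2)}\,S(L)+o(\sqrt L).$$
On a window, the ratio is constant up to $o(1)$. Lemma 7(b) with $G=\operatorname{Re}\,(y/L)^4$, applied window by window as in Case 3, proves (9).

Set $d=4$ if $\sigma\ge L^{1.07}$, and $d=\lceil\log L\rceil$ otherwise. Let $P(\theta)$ be the Fourier sum of $h(Re^{i\theta})$ up to degree $d$. By (6), the remainder is $O(L\lambda^8)=O(\lambda^4L^{0.44})$ for the first choice of $d$, and $o(\lambda^4)$ for the second. For both it is $o(\lambda^4\Sigma)$.

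Take $J=\lceil\log_2(2d)\rceil$ and $M$ as in Lemma 9. For the first choice of $d$, the number $M$ is constant, and (5) gives $M\sqrt{\log L}=o(\lambda^3\Sigma)$. For the second, $M=L^{o(1)}$ and $\lambda^3\Sigma\ge L^{0.08}$, so the same relation holds. We may therefore choose $K\to\infty$ with
$$H:=KM\sqrt{\log L}=o(\lambda^3\Sigma).$$

Let $n\le R^2/M<n'$ be consecutive sums of two squares. The density of $R^2/M$ is $O(M/L^2)$. By (A2), we have $n'-n\le K\sqrt{\log L}$ with probability $1-O(K^{-1/2})$. On this event, the circles $|z|^2=Mn$ and $|z|^2=Mn'$ lie in the core and the surround respectively, and their radii are $R+O(H/L)$. Since $|\nabla h|\le C\lambda L$ on the arbor, on both circles
$$h(z)=P(\arg z)+o(\lambda^4\Sigma).$$

Let $\Omega=\max P-\min P$, so that $\Omega\ge2|h_4(R)|$. Bernstein's inequality gives $|P'|\le d\Omega/2$. By Lemma 9, the inner circle has a site within angle $1/(2d)$ of a minimum of $P$, and the outer circle has a site within the same angle of a maximum. The values of $P$ at these two sites differ by at least $\Omega/2$. Hence
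$$\mu\le-|h_4(R)|+o(\lambda^4\Sigma).$$
By (9), this is negative with probability tending to 1. □

### 5.2 Stability Above The Last Critical Value

**Theorem 4** *Let $L$ be sufficiently large.*

*(a) If $a>\beta$, then for every $K\ge1$,*
$$\mathbb P\big(ON(R,L)\text{ is stable for every finite }\sigma\ge K\sigma_+\big)\ge1-CK^{-3}.$$

*(b) If $b<\beta$, then $ON(R,L)$ is unstable for every $R\in[aL,bL]$ and every finite $\sigma\ge\sigma_+$.*

**Proof:** Here $\sigma\ge L^{1.07}$, so $\lambda\le L^{-0.14}$. By (6) and (7), on the whole arbor,
$$|h(z)-h_0(|z|)|\le C\lambda^4\big(|S(R)|+\Sigma\big).\tag{10}$$

(a) We have $\sum\omega r\ge cL^2$, so (8) gives $dh_0/d(\rho^2)\le-c\lambda$. Let $\Gamma$ be the length of the gap between consecutive sums of two squares that contains $R^2$. Every core site $x$ and surround site $y$ satisfy $|y|^2-|x|^2\ge\Gamma$. Thus
$$\mu\ge c\lambda\Gamma-C\lambda^4\big(|S(R)|+\Sigma\big).$$

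By (A1), there are $O(L^2/\sqrt{\log L})$ gaps below $L^2$. The density of $R^2$ is $O(L^{-2})$, so
$$\mathbb P\big(\Gamma<K^{-3}\sqrt{\log L}\big)\le CK^{-3}.$$
By Lemma 7(a), $\mathbb P(|S(R)|>K^2\sqrt L)\le CK^{-4}$. Neither event depends on $\sigma$. Outside them, (5) gives, for all $\sigma\ge K\sigma_+$,
$$\mu\ge\lambda\sqrt{\log L}\,\big(cK^{-3}-CK^{-4}\big).$$
This is positive once $K$ exceeds a constant. Smaller $K$ are covered by enlarging $C$ in the statement.

(b) Now (8) gives $dh_0/d(\rho^2)\ge c\lambda$. By (10) and Lemma 6, every surround site $y$ satisfies $h(y)-h(0)\ge c\lambda L^2-C\lambda^4L>0$. □

**Corollary 1** *Let $\sigma_{\rm first}$ and $\sigma_{\rm last}$ be the infimum and the supremum of the finite ranges at which $ON(R,L)$ is not stable. Let $K=K(L)\to\infty$, however slowly. With probability tending to 1,*
$$\sigma_-/K\le\sigma_{\rm first}\le K\sigma_- .$$
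*If $a>\beta$, then also, with probability tending to 1,*
$$\sigma_+/K\le\sigma_{\rm last}\le K\sigma_+ .$$

**Proof:** We may assume $K\le\log L$. Theorem 2 bounds $\sigma_{\rm first}$ from below, and Theorem 4(a) bounds $\sigma_{\rm last}$ from above. The other two bounds follow from Theorem 3 at $\sigma=K\sigma_-$ and at $\sigma=\sigma_+/K$. □

## 6 Concluding Remarks

### 6.1 The Meaning Of A Critical Value

A single turning point does not describe a typical ON-center cell with positive average strength on a fine grid. Such a cell loses its stable parameter regime and later recovers it. Measured in units of the arbor radius, its first critical value tends to zero and its last tends to infinity. If the grid is refined while all the ranges keep their proportions, the network eventually lies between the two. Critical values computed on one grid therefore cannot be transferred to a much finer grid by rescaling.

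### 6.2 Scope And Open Questions

Like the examples in [4], our theorems test a designated pattern exactly. They do not exclude attractors that differ from the disc along its rim. They are asymptotic, and they do not contradict the computations at $L=9$.

Theorem 3 treats each given range separately. It leaves open whether a typical cell has further short intervals of stability whose position depends on $R$. The limit law of $\sigma_{\rm first}/\sigma_-$ is also open. For arbitrary patterns, we show only that the best constant in [4, Theorem 4] lies between $1/9$ and $1/2$.

## References

[1] Bagnoli, F., & Mencarelli, L. (2026). Coarsening and bifurcations in wide-range two-dimensional totalistic cellular automata. arXiv:2604.10082.

[2] Balog, A., & Bárány, I. (1991). On the convex hull of the integer points in a disc. *Proc. 7th ACM Symposium on Computational Geometry*, 162–165.

[3] Bleher, P. M. (1992). On the distribution of the number of lattice points inside a family of convex ovals. *Duke Math. J.*, **67**, 461–481.

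[4] Feng, J., Pan, H., & Roychowdhury, V. P. (1995). Linsker-type Hebbian learning: A qualitative analysis on the parameter space. Purdue University Technical Report TR-EE 95-12. Journal version: *Neural Networks*, **10** (1997), 705–720. Theorem numbers refer to the report.

[5] Gravner, J., & Griffeath, D. (1998). Cellular automaton growth on $\mathbb Z^2$: Theorems, examples, and problems. *Adv. Appl. Math.*, **21**, 241–304.

[6] Heath-Brown, D. R. (1992). The distribution and moments of the error term in the Dirichlet divisor problem. *Acta Arith.*, **60**, 389–415.

[7] Hooley, C. (1971). On the intervals between numbers that are sums of two squares. *Acta Math.*, **127**, 279–297.

[8] Levy, D. R. (2026). Morphology of frozen labyrinths from irreversible threshold dynamics. arXiv:2608.05496.

[9] Lévy, P. (1931). Sur les séries dont les termes sont des variables éventuelles indépendantes. *Studia Math.*, **3**, 119–155.

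[10] Linsker, R. (1986). From basic network principles to neural architecture (series). *Proc. Natl. Acad. Sci. USA*, **83**, 7508–7512, 8390–8394, 8779–8783.

[11] MacKay, D. J. C., & Miller, K. D. (1990). Analysis of Linsker's application of Hebbian rules to linear networks. *Network*, **1**, 257–297.

[12] Misiats, O., & Yip, N. K. (2016). Convergence of space-time discrete threshold dynamics to anisotropic motion by mean curvature. *Discrete Contin. Dyn. Syst.*, **36**, 6379–6411.

[13] Montgomery, H. L., & Vaughan, R. C. (1974). Hilbert's inequality. *J. London Math. Soc.* (2), **8**, 73–82.

[14] Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function* (2nd ed.). Oxford: Clarendon Press.

[15] Volder, J. E. (1959). The CORDIC trigonometric computing technique. *IRE Trans. Electronic Computers*, **EC-8**, 330–334.

[16] Hecke, E. (1920). Eine neue Art von Zetafunktionen und ihre Beziehungen zur Verteilung der Primzahlen II. *Math. Z.*, **6**, 11–51.

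[17] Krasikov, I. (2011). Some asymptotics for the Bessel functions with an explicit error term. arXiv:1107.2007.

[18] Landau, E. (1908). Über die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate. *Arch. Math. Phys.* (3), **13**, 305–312.

## Appendix A: Results Quoted From The Literature

Let $s_1<s_2<\cdots$ be the positive integers that are sums of two squares.

**(A1)** (Landau [18].) The number of $s_n\le x$ is asymptotic to a positive constant times $x/\sqrt{\log x}$.

**(A2)** (Hooley [7].) For $0\le p<5/3$,
$$\sum_{s_{n+1}\le x}(s_{n+1}-s_n)^p=O\big(x(\log x)^{(p-1)/2}\big).$$
We use $p=3/2$. It shows that the gaps below $x$ that are longer than $K\sqrt{\log x}$ have total length $O(xK^{-1/2})$.

**(A3)** (van der Corput; see [14, Theorem 5.11].) Suppose that $F$ is real and $\delta\le|F'''|\le A\delta$ on an interval of length $N\ge1$. Then the sum of $e^{2\pi iF(j)}$ over the integers of the interval is $O_A(N\delta^{1/6}+N^{1/2}\delta^{-1/6})$.

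**(A4)** (Krasikov [17, Theorem 10].) There is an absolute constant $C$ such that, for all $k\ge0$ and $x>0$,
$$\Big|J_k(x)-\sqrt{\tfrac2{\pi x}}\cos\big(x-\tfrac{k\pi}2-\tfrac\pi4\big)\Big|\le C(1+k^2)\,x^{-3/2}.$$

**(A5)** (Montgomery and Vaughan [13].) Let $\theta_n$ be distinct real numbers with $\delta_n=\inf_{j\ne n}|\theta_n-\theta_j|>0$, and let $\sum|c_n|<\infty$. Then
$$\int_T^{T+W}\Big|\sum_nc_ne^{2\pi i\theta_nt}\Big|^2dt\le\sum_n|c_n|^2\,(W+C/\delta_n).$$

**(A6)** (Hecke [16].) The arguments of the Gaussian primes, ordered by norm, are equidistributed. In particular, there are infinitely many rational primes $p=|\xi|^2$ with $\cos(4\arg\xi)\ge1/2$.

**(A7)** (Lévy [9].) Let $\sum Y_n$ be an almost surely convergent series of independent random variables. If $\prod_n\max_z\mathbb P(Y_n=z)=0$, then the law of the sum has no atoms.
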